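\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Batch}{\mathtt{BATCH}}
\newcommand{\Event}{\mathtt{EVENT}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\xw}{x_{\mathrm{waiting}}}

\title{Stability and the Exact Order of Task Waiting Times\\ in $p$-Norm Dynamic Vehicle Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a vehicle that services a Poisson stream of randomly located tasks, whose service times have finite variance. The vehicle plans by exactly minimizing the $p$-norm of the predicted task delays, for a finite $p\ge1$. Botros et al.\ proposed a batch policy of this kind and gave a stability theorem for it, with no explicit rate at which delay grows with the load $\rho$. We prove stability for all $\rho<1$ whether the vehicle re-plans after each batch, each task or each arrival, both in bounded Euclidean regions and on finite road networks. For tasks drawn from a density on a compact convex subset of $\mathbb{R}^d$, $d\ge2$, we show that the mean system time has exact order
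$\sqrt{p-\rho}\,/(1-\rho)^{d+1/2}$.
The constants are uniform in $\rho\in[1/2,1)$, in the re-planning rule, and in $p$ over any bounded range. In heavy load, every fixed percentile of the wait time has the same order. In the plane, therefore, the heavy-load exponent is $2$ for $p=1$ and $5/2$ for every fixed $p>1$, and the policy stays within a constant factor of optimal exactly when $p-1=O(1-\rho)$.
\end{abstract}

\begin{IEEEkeywords}
Dynamic vehicle routing; queueing stability; heavy load; receding-horizon planning
\end{IEEEkeywords}

\section{Introduction}

In the Dynamic Vehicle Routing Problem (DVRP), requests appear while the vehicles are already working, so routes must be revised again and again. The problem models on-site repair, delivery and robotic monitoring~\cite{bullo}. A fleet is commonly handled by giving each vehicle its own region, which makes the single-vehicle policy the central object. Its behavior is governed by the load factor $\rho$, the share of time needed for on-site service. At most a share $1-\rho$ remains for travel.

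Classical policies follow shortest tours and ignore how long each task has waited. Botros, Gilhuly, Wilde, Sadeghi, Alonso-Mora and Smith~\cite{botros} proposed the $c^p$-$\Batch$ policy instead. It computes a tour minimizing the $p$-norm of the predicted system times, executes the first fraction $\eta$ of that tour, and plans again. With $p=1.5$ it performs well in their simulations at moderate load. Their main theorem~\cite[Theorem~3]{botros} states that, in the plane, the policy is stable for all $\rho<1$, $p\ge1$ and $\eta>0$.

That theorem does not say how fast waits grow with the load, or how they depend on $p$. It also does not cover road networks or re-planning at every arrival, although both appear in the experiments of~\cite{botros}. This paper answers these questions. In the Euclidean model we find that the mean system time has order
\begin{equation}\label{eq:M}
M=\frac{\sqrt{p-\rho}}{(1-\rho)^{d+1/2}}
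=\frac{1}{(1-\rho)^d}\sqrt{1+\frac{p-1}{1-\rho}} .
\end{equation}
The first factor on the right is the order of the best possible policy. The second is the price of favoring old tasks through the $p$-norm.

\textbf{Related Work:}
Bertsimas and van Ryzin~\cite{bvr91,bvr93} showed that the optimal system time in the plane grows as $(1-\rho)^{-2}$. Pavone, Frazzoli and Bullo~\cite{pavone} gave adaptive policies of this order and proved stability of a receding-horizon policy that executes part of a shortest tour. Cachon, Cetin and Yu~\cite{cachon} recently found the optimal order when tasks can be serviced from a distance. The guarantees in these works concern policies such as shortest tours and fixed routes, rather than repeated minimization of a delay cost.

For a static set of random points, the minimum total latency was estimated by Blanchard, Jacquillat and Jaillet~\cite{blanchard}. In the dynamic setting, Ferrucci and Bock~\cite{ferrucci} use a quadratic delay cost. Their method is the basis of the event-triggered baseline $c^2$-$\Event$ in~\cite{botros}, where it is noted to lack a stability guarantee. Such a guarantee is not automatic: for dial-a-ride with adversarial requests, re-planning can produce unbounded delays even when the system is not overloaded~\cite{hauptmeier}.

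To our knowledge, \cite[Theorem~3]{botros} is the strongest earlier guarantee for the $p$-norm cost. We take from that paper the idea of bounding the length of an optimal tour by comparing its cost with that of a short tour. We do not rely on its results. The induction in~\cite[Theorem~1]{botros} replaces the length exponent $\kappa$ by $(p\kappa+1)/(p+1)$ from one iteration to the next, so it does not supply a single exponent below one. Part of the argument for $\eta<1$ is also only outlined there.

Three further ingredients have known origins. Using the cost of the unexecuted plan in a Lyapunov function is standard in model predictive control~\cite{mayne}. Touring blocks of consecutive arrivals comes from~\cite{bvr91}. Comparing nearest-neighbor distances with the travel budget comes from~\cite{bvr91,bvr93}.

\textbf{Contributions:}
We assume Poisson arrivals, service times of finite variance, a finite exponent $p$, and exact tour optimization. First, we prove stability for a class of re-planning rules that contains $c^p$-$\Batch$ and $c^2$-$\Event$, in environments that include directed road networks. The mean system time is $O(M/\rho)$, with a constant independent of the rule and hence of $\eta$ (Theorem~\ref{thm:upper}). Second, for Euclidean environments with a task density and $\rho\ge1/2$, we prove a matching lower bound. In heavy load it holds for all but an arbitrarily small fraction of the tasks (Theorem~\ref{thm:sharp}). Finally, in the same setting, we determine the ratio to the optimal system time up to constants (Corollary~\ref{cor:ratio}).

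\section{Problem Formulation}

One vehicle moves in an environment $\mathcal{E}$. The travel time $\ell(x,y)$ satisfies the triangle inequality but need not be symmetric. Fastest routes exist: after moving from $x$ toward $y$ for a time $u\le\ell(x,y)$, the vehicle is at a point $z$ with $\ell(x,z)=u$ and $\ell(z,y)=\ell(x,y)-u$.

Tasks arrive as a Poisson process of rate $\lambda$. Their locations are i.i.d., their nonnegative service times are i.i.d., and arrivals, locations and service times are mutually independent. We take the mean service time as the unit of time, so that $\rho=\lambda$. Service is never interrupted. A policy has no knowledge of future arrivals or of the service time of a task it has not started.

Let $W_j$ be the time from the $j$th arrival until its service begins, and $T_j$ the time until its service ends. Let $N(t)$ be the number of outstanding tasks, including any task in service. As in~\cite{botros,pavone}, a policy is \emph{stable} if $\sup_t\E[N(t)]<\infty$, and its system time is $\overline T=\limsup_j\E[T_j]$.

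\begin{problem}[Delay under the $p$-norm cost]
For policies that plan by minimizing the $p$-norm of the predicted system times, establish stability and find the order of $\overline T$ as a function of $\rho$, $p$ and the re-planning rule.
\end{problem}

For a fleet with a fixed partition, our results apply to each region whose own load is below one.

\section{Approach}

We first split the cost into an unavoidable part and an excess. We then define the policies to be analyzed.

\subsection{The Cost Function and Its Excess}

The \emph{age} of an outstanding task is the time since it arrived, called the latent wait time in~\cite{botros}. List the $n$ outstanding tasks in order of arrival, so that their ages satisfy $a_1\ge\dots\ge a_n$. The index of a task in this list is its \emph{rank}.

A tour $\pi$ is an ordering of the tasks, starting from the vehicle's position. Let $\pi(i)$ be the rank of its $i$th task, and let $L_i$ be the travel time along the tour up to that task. We call $L_n$ the length of the tour. Put $f(x)=x^p$ and
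\begin{equation}\label{eq:cost}
w_i=a_{\pi(i)}+i+L_i,\qquad F(\pi)=\sum_{i=1}^n f(w_i).
\end{equation}
The cost $c^p(\pi)$ of~\cite[eq.~(1)]{botros} is $F(\pi)^{1/p}$. We define the \emph{excess} of $\pi$ by
\[
\Phi(\pi)=F(\pi)-F_0,\qquad F_0=\sum_{i=1}^n f(a_i+i).
\]

\begin{observation}[Structure of the cost]\label{obs}
\leavevmode
\begin{enumerate}
\item Since $f$ is convex, exchanging two tasks so that the older comes first does not increase $\sum_i f(a_{\pi(i)}+i)$. Hence $F_0$ is the minimum of this sum over all orders, and $\Phi(\pi)\ge0$.
\item If $\pi$ minimizes $F$, then its part from position $j$ onward is an optimal tour of those tasks, from the preceding location, when their ages are increased by $j-1+L_{j-1}$. Here $L_0=0$.
\end{enumerate}
\end{observation}

\subsection{Re-planning Rules}

The vehicle holds a \emph{plan}, which is an ordered list of some of the outstanding tasks and is initially empty. The \emph{decision epochs} are time $0$, the service completions, and the arrivals that do not occur during a service. At each of them the vehicle runs Algorithm~\ref{alg}.

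\begin{algorithm}[h]
\caption{A $c^p$ policy at a decision epoch}\label{alg}
\begin{algorithmic}[1]
\If{no task is outstanding}
\State Move toward the fixed point $\xw$ and rest there
\Else
\If{the plan is empty or the re-planning rule requests a new plan}
\State Replace the plan by an $F$-minimizing tour of all outstanding tasks
\EndIf
\State Move toward the first task of the plan; on reaching it, service it and delete it from the plan
\EndIf
\end{algorithmic}
\end{algorithm}

An \emph{active period} is an interval between two rests, or before the first rest. Re-planning requests and tie-breaking may be randomized. They may depend on everything observed in the current active period, with time measured from its start, and the same rule is used in every active period. We call any policy of this form a \emph{$c^p$ policy}.

\textbf{Batch re-planning:}
Requesting a new plan after $\lceil\eta n\rceil$ tasks of an $n$-task plan gives $c^p$-$\Batch$, for any $\eta\in(0,1]$.

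\textbf{Re-planning after every task:}
This is the limit $\eta\to0$ of the batch rule.

\textbf{Event-triggered re-planning:}
Requesting a new plan whenever a task has arrived since the last plan gives $c^p$-$\Event$. The vehicle may be diverted while traveling. An arrival during a service takes effect when that service ends.

\section{Stability Analysis}

We work under the following assumptions.

\begin{assumption}\label{as:load}
The load satisfies $0<\rho<1$, the service time has finite second moment $\overline{s^2}$, and $1\le p\le\bar p$ for some finite $\bar p$.
\end{assumption}

\begin{assumption}\label{as:geo}
There are real numbers $d>1$ and $B$ such that, from any starting point, any $n\ge1$ points of $\mathcal{E}$ can be visited in travel time at most $Bn^{1-1/d}$.
\end{assumption}

\begin{assumption}\label{as:init}
At time $0$ there is a fixed finite set of $n_0$ tasks with finite ages.
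\end{assumption}

Assumption~\ref{as:geo} holds in every compact convex subset of $\mathbb{R}^d$ with $d\ge2$, because any $n$ points in a cube lie on a path of length $O(n^{1-1/d})$~\cite{few}. On a finite strongly connected road network it holds for every $d>1$, because one closed walk covers all roads. It implies $\ell\le B$, so every tour of $n$ tasks has length at most $Bn$.

Throughout, we write
\[
\theta=p-1,\qquad \eps=1-\rho,\qquad \omega=\theta+\eps=p-\rho,\qquad \beta=\frac1{2d+1}.
\]
Thus $M=\omega^{1/2}\eps^{-d-1/2}\ge\eps^{-d}$. We use the convention $0^0=1$. In this section $c$ and $C$ denote positive constants that depend only on $d$, $B$, $\bar p$ and $\overline{s^2}$, and may change from line to line. Terms $O(\cdot)$ and $o(\cdot)$ as $t\to\infty$ may depend on all the data.

The following heuristic explains~\eqref{eq:M} but is not used in the proofs. Suppose $n$ tasks are serviced in blocks of $D$ consecutive arrivals. Travel delays a typical task by about $nD^{-1/d}$. Reordering inside the blocks costs as much as a further delay of $\theta D^2/n$. The optimizer balances the two, subject to $D\le n$. Travel per task must be about $\eps$, so $D\approx\eps^{-d}$, and the balance gives $n\approx M$.

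The proof has to allow for very uneven ages and for plans that are abandoned almost at once. We first bound the length of a plan for arbitrary ages. We then show that the excess pays for the travel actually performed.

\subsection{The Length of a Plan}

For a set of $n\ge1$ tasks, define
\[
\hat a_i=\max\{a_i,n\},\qquad \gamma_i=\hat a_i^{\theta}-n^\theta,\qquad \Gamma=\sum_i\gamma_i,
\]
\[
G=\sum_i\hat a_i^\theta=n^p+\Gamma,\qquad
H=\Big(n^p+\frac{\bar p}{\omega}\,\Gamma\Big)^{1/p}.
\]
For the empty set, $\Gamma=G=H=0$. The quantity $H$ is the queue length with a surcharge for old tasks. Since $L_n\le Bn$, every tour satisfies
\begin{equation}\label{eq:basic}
cG\le\sum_i(a_{\pi(i)}+i)^\theta\le\sum_iw_i^\theta\le CG,
\qquad \Phi(\pi)\le CnG.
\end{equation}
The last bound follows from $\Phi(\pi)\le\sum_i[f(w_i)-f(a_{\pi(i)})]$. We also use the elementary inequalities
\begin{equation}\label{eq:elem}
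\min\{\theta,1\}\,x^\theta\,\frac{x-z}{x}\le x^\theta-z^\theta\le\theta x^\theta\log\frac xz,
\qquad 0<z\le x.
\end{equation}

\begin{lemma}[Properties of $H$]\label{lem:H}
For $n\ge1$,
\[
n^p\le G\le H^p,\qquad H^\theta\le CG/n,\qquad \Gamma^{1/p}\le C\omega H.
\]
Lowering ages does not increase $H$. Passing to a subset of the tasks increases $H$ by at most a factor $C$.
\end{lemma}

\begin{proof}
The first claim holds because $\omega\le\bar p$. Since $\theta\le\omega$, we have $(\bar p/\omega)^{\theta/p}\le(\bar p/\omega)^\omega\le C$. Hence $H^\theta\le CG^{\theta/p}\le CG/n$ and $\Gamma^{1/p}\le(\omega/\bar p)^{1/p}H\le C\omega H$. Monotonicity in the ages is clear. For a subset of $m\ge1$ tasks, the new value of $\Gamma$ is at most $\Gamma+m(n^\theta-m^\theta)$. By~\eqref{eq:elem} this is at most $\Gamma+\theta n^p$, so the new value of $H^p$ is at most $(1+\bar p)H^p$.
\end{proof}

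\begin{lemma}[A tour of small excess]\label{lem:excess}
Consider $k\ge1$ tasks with ages $a_1\ge\dots\ge a_k\ge z\ge0$, and put
\[
U=\sum_i(a_i+k)^\theta,\qquad h=\theta+1-\frac{k(z+k)^\theta}{U}.
\]
From any starting point, some tour has excess at most $CU\big(k^{1-1/d}+h^\beta k^{1-2\beta}\big)$.
\end{lemma}

\begin{proof}
For each power of two $m\le k$, split the ranks in $[m,2m)$ into consecutive blocks of size $D_m\in\{1,\dots,m\}$, the last block possibly smaller. Visit the blocks in rank order, each along a path given by Assumption~\ref{as:geo}. The tour has length at most $2B\sum_m mD_m^{-1/d}$. Since $f'(a_i+(1+B)k)\le C(a_i+k)^\theta$, travel contributes at most $CU\sum_m mD_m^{-1/d}$ to the excess.

It remains to bound $\sum_i[f(a_i+q(i))-f(a_i+i)]$, where $q(i)$ is the position of the task of rank $i$. Fix a block in $[m,2m)$, with largest age $a^+$ and smallest age $a^-$. Since $q$ permutes the block, its contribution equals
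\[
\sum_{i\in\text{block}}\int_i^{q(i)}\big[f'(a_i+y)-f'(a^-+y)\big]\,dy
\le CD_m^2\big[(a^++m)^\theta-(a^-+m)^\theta\big].
\]
Here we used $f''(a+y)\le Cf''(a+m)$ for $a\ge0$ and $y\in[m,2m]$. Over the blocks in $[m,2m)$, the brackets on the right sum to at most
\begin{align*}
(a_m+m)^\theta-(z+m)^\theta
&\le\big[(a_m+k)^\theta-(z+k)^\theta\big]+\big[(z+k)^\theta-(z+m)^\theta\big]\\
&\le\frac{U-k(z+k)^\theta}{m}+\frac{\theta U}{k}\log\frac km
\le\frac{hU}{m}.
\end{align*}
The excess is therefore at most $CU\sum_m\big(mD_m^{-1/d}+hD_m^2/m\big)$.

Choose $D_m=\min\{m,\lceil(m^2/h)^{d\beta}\rceil\}$, or $D_m=m$ if $h=0$. Rounding up costs only a constant factor, because $h\le\bar p$. Since $2d\beta=1-\beta$, the term for $m$ is at most $C(m^{1-1/d}+h^\beta m^{1-2\beta})$. Summing over powers of two proves the lemma.
\end{proof}

Actual service times differ from their mean, so a plan need not stay optimal while it is executed. The error, however, is the same for all its remaining tasks. We call a tour \emph{shift-optimal} if it minimizes $F$ after one real number is added to all ages, the resulting ages being nonnegative. Define
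\[
\psi(x)=x^{1-1/d}+\omega^\beta x^{1-2\beta}.
\]

\begin{lemma}[Length of a shift-optimal tour]\label{lem:length}
Every shift-optimal tour has length at most $C\psi(H)$, where $H$ is computed from the unshifted ages of its tasks.
\end{lemma}

\begin{proof}
Let $b$ be the shift. If $b<0$, replace the ages by the shifted ages, which does not increase $H$. We may thus assume $b\ge0$. In this proof only, index the $n$ tasks in tour order. Put
\[
\ell_i=L_i-L_{i-1},\qquad V_j=\sum_{i\ge j}(a_i+b+i)^\theta .
\]
Fix $j$, and let $k=n-j+1$ and $z=b+j-1+L_{j-1}$. By Observation~\ref{obs}, the last $k$ tasks form an optimal tour for the ages $a_i+z$. The excess of that tour is at least
\begin{equation}\label{eq:suffixlow}
\sum_{i\ge j}\big[f(a_i+b+i+L_i)-f(a_i+b+i+L_{j-1})\big]\ge\sum_{i\ge j}\ell_iV_i .
\end{equation}

We bound the same excess from above by Lemma~\ref{lem:excess}, applied to the ages $a_i+z$. We have $n\le z+k\le b+(1+B)n$, and at least half of the indices in $[j,n]$ are at least $n/2$. Hence
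\[
U=\sum_{i\ge j}(a_i+z+k)^\theta\le C\sum_{i\ge j}(a_i+b)^\theta+Ckn^\theta\le CV_j .
\]
Next, $h-\theta=1-1/x\le\min\{1,x-1\}$, where $x$ is the average of $(1+a_i/(z+k))^\theta$ over $i\ge j$. Each of these terms is at most
\[
(1+a_i/n)^\theta\le2^\theta(1+\gamma_i/n^\theta)\le1+C\theta+C\gamma_i/n^\theta .
\]
Also $\min\{n,\Gamma/n^\theta\}\le n^{\theta/p}(\Gamma/n^\theta)^{1/p}=\Gamma^{1/p}$. By Lemma~\ref{lem:H},
\[
kh\le C\theta k+C\min\{n,\Gamma/n^\theta\}\le C\omega H .
\]
Let $\zeta=1-3\beta$, which lies in $(0,1-1/d)$. Since $k\le H$, Lemma~\ref{lem:excess} and~\eqref{eq:suffixlow} give
\[
\sum_{i\ge j}\ell_iV_i\le CV_j\,\psi(H)\,(k/H)^\zeta .
\]

Now $V_j\ge ck(b+k)^\theta$, while $V_1\le C(G+nb^\theta)\le CH(b+H)^\theta$. Because $(b+k)/(b+H)\ge k/H$, it follows that $(k/H)^p\le CV_j/V_1$. Therefore
\begin{equation}\label{eq:suffix}
\sum_{i\ge j}\ell_iV_i\le CV_j\,\psi(H)\,(V_j/V_1)^{\zeta/p}.
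\end{equation}
For $m=0,1,\dots$, group the indices $i$ with $2^{-m-1}<V_i/V_1\le2^{-m}$. Applying~\eqref{eq:suffix} at the first index of a nonempty group shows that its $\ell_i$ sum to at most $C\psi(H)2^{-m\zeta/p}$. The sum over $m$ is at most $C\psi(H)$.
\end{proof}

\subsection{A Drift Inequality}

We divide time into \emph{steps} of three kinds. An \emph{idle step} starts with no outstanding task and ends at the next arrival. A \emph{travel step} ends when the vehicle reaches the first task of its plan or a new task arrives, whichever happens first. A \emph{service step} consists of one service. Re-planning takes place between steps.

Unprimed quantities refer to the start of a step, and primed quantities to the start of the next. In this subsection, $\E$ is conditional on the history at the start of the step. Let $\sigma$ be the duration of the step and $A$ its number of arrivals. Let $\chi=1$ for a service step and $\chi=0$ otherwise, and put $\xi=\sigma+A+\chi$. In a service step, $\E\sigma=1$ and $A$ is Poisson with mean $\rho\sigma$ given $\sigma$. In a travel step, $\sigma\le B$ and $A\le1$. In both cases
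\begin{equation}\label{eq:moments}
\E A=\rho\,\E\sigma,\qquad \E\xi^2\le C\,\E\sigma .
\end{equation}

The \emph{reference tour} consists of the current plan followed by the unplanned tasks in an order that minimizes $F$. From now on $\Phi$ denotes its excess. Re-planning cannot increase $\Phi$. This fact is what makes the analysis independent of the re-planning rule.

\begin{lemma}[Length of the reference tour]\label{lem:ref}
At the start of every step, the reference tour has length at most $C\psi(H)$.
\end{lemma}

\begin{proof}
A new plan is optimal, and we claim that it remains shift-optimal. Traveling toward its first task leaves its cost unchanged. By the triangle inequality, it does not lower the cost of any other order of the same tasks. After a service, Observation~\ref{obs} shows that the rest of the plan is optimal for the previous shifted ages plus $1$. These differ from the true ages by a common amount, which proves the claim.

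The unplanned part of the reference tour is shift-optimal from the end of the plan, by its definition. Apply Lemma~\ref{lem:length} to both parts and use the subset bound of Lemma~\ref{lem:H}.
\end{proof}

When the task of rank $r$ is serviced, define its \emph{overtaking cost}
\begin{equation}\label{eq:R}
R=\sum_{i<r}\int_i^{i+1}\big[f'(a_i+y)-f'(a_r+y)\big]\,dy .
\end{equation}
This is the increase in the travel-free cost $F_0$ caused by moving that task to the front of the rank order. Set $R=0$ in all other steps. Then $0\le R\le CG$. To control old tasks we also use
\[
J=\sum_{i=1}^n i\,\gamma_i .
\]

\begin{lemma}[Changes in one step]\label{lem:step}
Put $\Err=C\xi^2(H+\xi)^\theta$. In every travel or service step,
\begin{align}
\frac{(n')^{p+1}-n^{p+1}}{p+1}&\le n^p(A-\chi)+\Err,\label{eq:dn}\\
\Phi'-\Phi&\le-R-c(1-\chi)\sigma G+\chi(\sigma-1)\Delta+CAn^\theta\psi(H)+\Err,\label{eq:dPhi}\\
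J'-J&\le(\sigma/2-\chi)\Gamma+CR+C\theta(\sigma+\chi)n^p+\Err,\label{eq:dJ}
\end{align}
where $\Delta$ is determined at the start of the step and $|\Delta|\le CG$.
\end{lemma}

\begin{proof}
Inequality~\eqref{eq:dn} is Taylor's theorem with $n'=n+A-\chi$.

\emph{Proof of~\eqref{eq:dPhi}.}
At the end of the step, keep the surviving tasks in their reference order and append the new tasks in order of arrival. This tour begins with what remains of the plan, so its excess is at least $\Phi'$. We first consider the survivors alone.

In a travel step, every $w_i$ is unchanged, while $F_0$ grows by at least $\sigma\sum_if'(a_i+i)\ge c\sigma G$.

In a service step, $L_1=0$. Put $y=\sigma-1$, and let $u_i=a_i+i+1$ for $i<r$ and $u_i=a_i+i$ for $i>r$. The excess of the survivors is
\begin{equation}\label{eq:surv}
\sum_{i\ge2}f(w_i+y)-\sum_{i\ne r}f(u_i+y).
\end{equation}
At $y=0$ this equals $\Phi-R$, because $w_1=a_r+1$ and $f(a_r+1)+\sum_{i\ne r}f(u_i)=F_0+R$. Let $\Delta$ be its derivative at $y=0$. Then $|\Delta|\le CG$ by~\eqref{eq:basic}. The second sum in~\eqref{eq:surv} lies above its tangent, so only the Taylor remainder of the first sum needs a bound.

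If $\theta\le1$, then $(1+x)^p\le1+px+\theta x^2$ for $x\ge-1$. Since $w_i\ge i$, the remainder is at most $y^2\theta\sum_{i\le n}i^{\theta-1}\le y^2n^\theta$. If $\theta>1$, H\"older's inequality and $|y|\le\xi$ bound it by
\[
Cy^2\sum_i(w_i+\xi)^{\theta-1}
\le Cy^2n^{1/\theta}\Big(\sum_i(w_i+\xi)^\theta\Big)^{1-1/\theta}
\le C\xi^2(H+\xi)^\theta .
\]

Now append the new tasks, and let $L$ be the length of the reference tour at the start of the step. Each new task has age at most $\sigma$, and its position equals its rank. It therefore adds at most $C(L+A)(n+\xi)^\theta$ to the excess. If $\xi\le n$, the total is at most $CALn^\theta+\Err$. If $\xi>n$, then $L\le B\xi$ and the total is at most $\Err$. Lemma~\ref{lem:ref} completes the proof of~\eqref{eq:dPhi}.

\emph{Proof of~\eqref{eq:dJ}.}
In a service step, first delete the task of rank $r$ and update the ranks, holding the $\gamma_i$ fixed. This changes $J$ by
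\[
-r\gamma_r-\sum_{i>r}\gamma_i=-\Gamma+\sum_{i<r}(\gamma_i-\gamma_r).
\]
For $i<r$ and $1\le y\le n$,
\[
\gamma_i-\gamma_r=\int_{a_r}^{a_i}\theta a^{\theta-1}\mathbf 1\{a\ge n\}\,da\le C\big[f'(a_i+y)-f'(a_r+y)\big].
\]
So the change is at most $-\Gamma+CR$.

In either kind of step, next update the $\gamma_i$ of the survivors. Since $n'\ge n-\chi$, each grows by at most
\[
\big[(\hat a_i+\sigma)^\theta-\hat a_i^\theta\big]+\big[n^\theta-(n-\chi)^\theta\big].
\]
The second bracket is at most $C\theta\chi n^{\theta-1}$, because a service step has survivors only if $n\ge2$. The first is at most $C\theta\sigma\hat a_i^{\theta-1}$ when $\sigma\le\hat a_i$. Otherwise it is at most $(2\sigma)^\theta$, and $n<\sigma$. There are at most $n$ survivors, each of rank at most $n$. The update therefore adds at most
\[
C\theta\sigma Q+C\theta\chi n^p+C\sigma^{2+\theta},\qquad Q=n\sum_i\hat a_i^{\theta-1}.
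\]
For $\nu\in(0,1]$, separating the terms with $\hat a_i\ge n/\nu$ gives $Q\le\nu G+\nu^{-\theta}n^p$. A small constant $\nu$ then gives $C\theta Q\le\Gamma/2+C'\theta n^p$ for another constant $C'$.

Finally, the new tasks contribute to $J'$ only if $\sigma>n'$. They then contribute at most $(n')^2\sigma^\theta\le\sigma^{2+\theta}$.
\end{proof}

We combine the three quantities. For constants $K$ and $\kappa$, let
\[
\Lambda=\eps^{-p-1}+\frac{n^{p+1}}{p+1}+K\Phi+\kappa\frac{\eps}{\omega}J,
\qquad Y=\Lambda^{2/(p+1)}.
\]
Taking this power lets us work with only a second moment of the service time.

\begin{lemma}[Drift]\label{lem:drift}
There are positive constants $K$ and $\kappa$ such that, in every step,
\begin{equation}\label{eq:drift}
\E[Y'-Y]\le\E\sigma\,\Big(C\eps M-c\eps H-\frac{cR}{(H+1/\eps)^\theta}\Big).
\end{equation}
\end{lemma}

\begin{proof}
In an idle step, $H=R=0$ and $\Lambda'-\Lambda\le C$, so $Y'-Y\le C$. Since $\E\sigma=1/\rho\ge1$ and $\eps M\ge1$, the claim holds.

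Consider a travel or service step. Let $X$ be the sum of the right sides of~\eqref{eq:dn}--\eqref{eq:dJ}, without the terms $\Err$, with weights $1$, $K$ and $\kappa\eps/\omega$. By~\eqref{eq:moments} and $\Gamma\le G$,
\begin{align*}
\E X\le\E\sigma\,\Big[&-\eps n^p+(1-\chi)n^p
+K\big(-R-c(1-\chi)G+Cn^\theta\psi(H)\big)\\
&+\kappa\frac\eps\omega\big(-\Gamma/2+(1-\chi)G+CR+C\theta n^p\big)\Big].
\end{align*}
Recall that $\theta\le\omega$ and $\eps\le\omega$. Choose $\kappa$ so that the last term contributes at most $\eps n^p/2$. Then choose $K$ large enough to absorb the positive terms in $R$ and $1-\chi$. By the definition of $H$,
\begin{equation}\label{eq:EX}
\E X\le\E\sigma\,\big(-c\eps H^p-R+Cn^\theta\psi(H)\big).
\end{equation}

Inspecting the terms of $X$ also shows that $X\ge-C\xi H^p$. Put $\widetilde X=X+C_1\xi^2H^\theta$ for a large constant $C_1$. Lemma~\ref{lem:step} gives
\[
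\Lambda'\le\Lambda+\widetilde X+C_1\xi^{p+1}\mathbf 1\{\xi>H\}.
\]
Moreover $\Lambda+\widetilde X\ge0$: it is at least $\Lambda'$ when $\xi\le H$, and $\widetilde X\ge0$ when $\xi>H$. The function $x^{2/(p+1)}$ is increasing, subadditive and concave. With $Z=\Lambda^{1/(p+1)}$ we obtain
\begin{equation}\label{eq:concave}
Y'-Y\le\frac{2}{p+1}\,\frac{\widetilde X}{Z^\theta}+C\xi^2 .
\end{equation}

For every $\nu>0$ we have $H^\theta\le\nu\eps H^p+(\nu\eps)^{-\theta}$. Taking $\nu$ to be a small constant, \eqref{eq:moments} and~\eqref{eq:EX} give
\[
\E\widetilde X\le\E\sigma\,\big(-c\eps H^p-R+Cn^\theta\psi(H)+C\eps^{-\theta}\big).
\]
By~\eqref{eq:basic} and $J\le n\Gamma$,
\[
c\max\{n,1/\eps\}\le Z\le C(H+1/\eps).
\]
In~\eqref{eq:concave}, use the lower bound on $Z$ for the positive terms and the upper bound for the negative terms. Since $\eps H^p/(H+1/\eps)^\theta\ge2^{-\theta}(\eps H-1)$, this yields
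\[
\E[Y'-Y]\le\E\sigma\,\Big(-c\eps H-\frac{cR}{(H+1/\eps)^\theta}+C\psi(H)+C\Big).
\]

Finally, $\psi(M)/M=M^{-1/d}+(\omega/M^2)^\beta\le2\eps$. Both exponents in $\psi$ are at most $1-2\beta$, so
\[
\psi(H)\le2\eps M\max\{1,H/M\}^{1-2\beta}\le\nu\eps H+C_\nu\eps M
\]
for every $\nu>0$, with $C_\nu$ depending only on $\nu$ and $d$. A small constant $\nu$ gives~\eqref{eq:drift}.
\end{proof}

\subsection{Stability and the Upper Bound}

\begin{theorem}[Stability and delay of $c^p$ policies]\label{thm:upper}
Under Assumptions~\ref{as:load}--\ref{as:init}, every $c^p$ policy is stable. The wait times $W_j$ converge in distribution to a random variable $W$, the means $\E[T_j]$ converge, and
\[
\overline T\le\frac{C}{\rho}\,\frac{\sqrt{p-\rho}}{(1-\rho)^{d+1/2}},
\]
where $C$ depends only on $d$, $B$, $\bar p$ and $\overline{s^2}$.
\end{theorem}

\begin{proof}
We show that active periods have finite mean length and finite mean total delay. We then bound the time average of $N$.

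\emph{Active periods.}
Let $\tau$ be the first time the vehicle is at $\xw$ with no outstanding task. Since $H\ge n$, Lemma~\ref{lem:drift} provides an integer $n_*$ such that
\begin{equation}\label{eq:foster}
\E[Y'-Y\mid\text{history}]\le\E[\sigma\mid\text{history}]\,\big(-c\eps n+C\eps M\,\mathbf 1\{n\le n_*\}\big).
\end{equation}
Call a step \emph{small} if $n\le n_*$. If no further task arrives, then from the start of a small step the vehicle comes to rest within $2n_*+1$ steps. This takes at most $n_*$ services and travel time $B(n_*+1)$. By Jensen's inequality, the conditional probability of no arrival in that time is at least $q_0=e^{-(B+1)(n_*+1)}$.

Applying this to every $(2n_*+1)$th small step shows that the expected number of small steps starting before $\tau$ is at most $(2n_*+1)/q_0$. Each has conditional mean duration at most $\max\{B,1/\rho\}$. Sum~\eqref{eq:foster} over those of the first $m$ steps that start before $\tau$, use $Y\ge0$, and let $m\to\infty$. This shows that $\sum\sigma(1+n)$, taken over the steps starting before $\tau$, has finite mean.

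The integral of $N$ over a step is zero for an idle step and at most $\sigma n+\xi^2$ otherwise. By~\eqref{eq:moments},
\begin{equation}\label{eq:cycle}
\E\tau<\infty,\qquad \E\int_0^\tau N(t)\,dt<\infty .
\end{equation}
The bounds depend on the initial state only through the initial value of $Y$. They therefore also hold for an active period that starts with one new task at a random location.

\emph{Stability.}
After $\tau$, the process consists of i.i.d.\ cycles, each made of an exponential rest and an active period. Let $g(v)$ be the expected number of tasks at time $v$ into such an active period, counted as zero once the period has ended. By~\eqref{eq:cycle}, $g$ is integrable. These active periods start at arrival times, so the mean measure of their starting times is at most $\rho\,du$. Before $\tau$, the queue contains only initial tasks and tasks that arrive in $[0,\tau]$. Hence, for every $t$,
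\[
\E[N(t)]\le n_0+\rho\,\E\tau+\rho\int_0^\infty g(v)\,dv<\infty .
\]

\emph{Limits.}
We use the standard limit theorem for regenerative sequences~\cite[Ch.~VI]{asmussen}. If the cycle length is aperiodic and has finite mean, the sequence converges in total variation to its cycle-average law. For a nonnegative sequence whose sums over the initial segment and over a cycle have finite mean, the means converge as well.

Here the number of tasks in a cycle has finite mean, equal to $\rho$ times the mean duration of the cycle. It equals one with positive probability, so it is aperiodic. The sum of the $T_j$ over a cycle is the integral of $N$ over that cycle. Thus $W_j$ and $\E[T_j]$ converge as claimed, and the renewal-reward theorem gives
\begin{align}
\rho\,\overline T&=\lim_{t\to\infty}\frac1t\,\E\int_0^tN(u)\,du,\label{eq:little}\\
\rho\,\Prob(W\le x)&=\lim_{t\to\infty}\frac1t\,\E\,\#\{j\text{ arriving in }(0,t]:W_j\le x\}.\label{eq:fraction}
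\end{align}

\emph{The bound.}
The expected number of steps starting in $[0,t]$ is $O(t)$, since each arrival or initial task accounts for a bounded number of them. Their durations have bounded conditional second moments, so the longest has expected duration $O(\sqrt t)$. Their total expected duration is thus $t+o(t)$. Summing~\eqref{eq:drift} over these steps, as above, gives
\begin{equation}\label{eq:budget}
\E\sum\sigma H\le CMt+o(t),\qquad
\E\sum\frac{R}{(H+1/\eps)^\theta}\le C\eps Mt+o(t).
\end{equation}
The first inequality and~\eqref{eq:moments} give $\E\int_0^tN(u)\,du\le CMt+o(t)$. Now apply~\eqref{eq:little}.
\end{proof}

In particular, Theorem~\ref{thm:upper} covers $c^2$-$\Event$ and road networks, and its bound does not deteriorate as $\eta\to0$.

\section{Heavy-Load Analysis}

We now show that the upper bound is attained. This needs tasks that are spread out in $d$ dimensions.

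\begin{assumption}\label{as:density}
The environment is a compact convex subset of $\mathbb{R}^d$ with $d\ge2$, the travel time is Euclidean distance, and the task locations have a density $\varphi$.
\end{assumption}

Constants in this section may also depend on $\varphi$, and on any parameter shown as a subscript. The argument has two parts. To save travel, any stable policy must service most tasks ahead of many older ones. For a $c^p$ policy, the second inequality in~\eqref{eq:budget} limits the total cost of this overtaking, and overtaking is cheap enough only when waits are long.

Call a task \emph{counted} if it arrives in $(0,t]$ and its service begins by time $t$. For a stable policy, the expected number of arrivals in $(0,t]$ that are not counted is $O(1)$. The \emph{service rank} of a task is its rank when its service begins.

\begin{lemma}[Small ranks and short waits are rare]\label{lem:rare}
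Let Assumptions~\ref{as:load}--\ref{as:density} hold. For each $\delta\in(0,1)$ there is $b_\delta>0$, depending only on $\delta$, $d$ and $\varphi$, with the following property. If $D=b_\delta\eps^{-d}\ge1$, then under any stable policy the expected number of counted tasks with service rank at most $D$ or wait at most $D$ is at most $9\delta t+o(t)$.
\end{lemma}

\begin{proof}
In expectation, at least $\rho t-O(1)$ services begin by time $t$. Each has conditional mean one, and the longest has expected duration $O(\sqrt t)$. The expected distance traveled by time $t$ is therefore at most $\eps t+o(t)$.

Choose $K_\varphi$ so that a task lies in $\{\varphi>K_\varphi\}$ with probability at most $\delta$. Discard these tasks, whose expected number is at most $\delta t$. Call a remaining task \emph{crowded} if another remaining arrival lies within time $D/\delta$ and within distance $\eps/\delta$ of it. Let $v_d$ be the volume of the unit ball. Counting pairs of Poisson points bounds the expected number of crowded arrivals in $(0,t]$ by
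\[
t\cdot\frac{2D}{\delta}\cdot K_\varphi v_d\Big(\frac\eps\delta\Big)^d
=2K_\varphi v_d\,b_\delta\,\delta^{-d-1}\,t .
\]
Choose $b_\delta$ so that this is at most $\delta t$.

Form two lists of the remaining counted tasks, each in order of service. The first contains those with service rank at most $D$, and the second those with wait at most $D$. We claim that the arrival times $e_1,e_2,\dots$ in either list satisfy
\begin{equation}\label{eq:variation}
\E\sum_m|e_{m+1}-e_m|\le2Dt .
\end{equation}
For the first list, fix a level $y\in(0,t)$. When the first entry with arrival time above $y$ begins service, at most $D-1$ tasks that arrived by time $y$ are still outstanding. So at most $D-1$ later entries have arrival time at most $y$, and the sequence crosses $y$ at most $2D$ times. Integrating over $y$ proves~\eqref{eq:variation}. For the second list, $|e_{m+1}-e_m|$ is at most $D$ plus the time between the two service starts. The expected sum is at most $D\rho t+t\le2Dt$.

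In either list, consider an entry that is neither last nor crowded. It differs from its successor by more than $D/\delta$ in arrival time or by more than $\eps/\delta$ in location. By~\eqref{eq:variation}, the first case occurs at most $2\delta t$ times in expectation. By the travel bound and the triangle inequality, the second occurs at most $\delta t+o(t)$ times in expectation. Each list thus has expected size at most $4\delta t+o(t)$. Adding the discarded tasks completes the proof.
\end{proof}

For $K_1\ge1$, call a task \emph{$K_1$-regular} if, for every $y\ge0$, at most $K_1y$ other tasks have arrival times within $y$ of its own. An initial task of age $a$ is given arrival time $-a$.

\begin{lemma}[Cost of overtaking]\label{lem:overtake}
If a $K_1$-regular task has service rank $r\ge2$ and wait $w$, then its service step satisfies
\[
R\ge c_{K_1}\,\theta\,H^\theta\,\frac{r^2}{w+r}.
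\]
\end{lemma}

\begin{proof}
At the start of the step, $a_r=w$. Regularity gives $n-r\le K_1w$, and $a_i-w\ge(r-i)/K_1$ for $i<r$. Let $i\le r/2$ and $y\in[i,i+1]$, so that $y\le r$. Then
\[
a_i\ge w+\frac r{2K_1}\ge\frac n{2K_1},\qquad
\frac{a_i-w}{a_i+y}\ge\frac{r}{4K_1(w+r)} .
\]
By~\eqref{eq:elem}, the $i$th term of~\eqref{eq:R} is at least $c_{K_1}\theta\,\hat a_i^\theta\,r/(w+r)$. The numbers $\hat a_i^\theta$ are nonincreasing and sum to $G$, so those with $i\le r/2$ sum to at least $rG/(3n)$. Finally, $G/n\ge cH^\theta$ by Lemma~\ref{lem:H}.
\end{proof}

\begin{theorem}[Exact order of the delay]\label{thm:sharp}
Under Assumptions~\ref{as:load}--\ref{as:density}, for all $\rho\in[1/2,1)$, every $c^p$ policy satisfies
\[
c\,\frac{\sqrt{p-\rho}}{(1-\rho)^{d+1/2}}\le\overline T\le C\,\frac{\sqrt{p-\rho}}{(1-\rho)^{d+1/2}} .
\]
Moreover, for each $\alpha\in(0,1)$ there are $c_\alpha,C_\alpha>0$ and $\rho_\alpha<1$ such that the limiting wait time satisfies
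\[
\Prob\big(c_\alpha M\le W\le C_\alpha M\big)\ge1-\alpha
\qquad\text{for all }\rho\in[\rho_\alpha,1).
\]
None of the constants depends on $\rho$, on $p\in[1,\bar p]$, or on the re-planning rule.
\end{theorem}

\begin{proof}
The upper bound on $\overline T$ is Theorem~\ref{thm:upper}. Since $\E W\le\overline T$, Markov's inequality gives $\Prob(W>C_\alpha M)\le\alpha/2$ for a suitable $C_\alpha$.

For the lower bound, put $\delta=\alpha/44$ and take $D=b_\delta\eps^{-d}$ from Lemma~\ref{lem:rare}. Since $d\ge2$, we can choose $\rho_\alpha\ge1/2$ so that $D\ge1/\eps\ge2$ for $\rho\ge\rho_\alpha$.

We first show that most tasks are regular. For a unit-rate Poisson process $\Pi$ on the line, $\sup_{y>0}\Pi([-y,y])/y$ is almost surely finite. Choose $K_1>1$ so that it exceeds $K_1-1$ with probability at most $\delta$. By the Mecke formula~\cite[Ch.~4]{last}, the other arrivals seen from a given arrival again form a Poisson process, here of intensity at most one. For a task arriving after time $n_0$, the initial tasks add at most $y$ to the count within distance $y$. Hence the expected number of arrivals in $(0,t]$ that are not $K_1$-regular is at most $\delta t+O(1)$.

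Let $x=c_\alpha M$, with $c_\alpha$ to be chosen. Let $I_t$ be the number of counted $K_1$-regular tasks with service rank above $D$ and wait in $(D,x]$. We show that $\E I_t\le\delta t+o(t)$.

If $\theta<\eps$, then $M\le\sqrt2\,\eps^{-d}$. Taking $c_\alpha\le b_\delta/\sqrt2$ gives $x\le D$, so $I_t=0$.

Suppose $\theta\ge\eps$. At the service step of a task contributing to $I_t$, we have $H\ge r>D\ge1/\eps$ and
\[
\frac{r^2}{w+r}\ge\frac{D^2}{w+D}\ge\frac{D^2}{2x}.
\]
By Lemma~\ref{lem:overtake}, this step adds at least $c_\delta\theta D^2/x$ to the second sum in~\eqref{eq:budget}. Using $M^2\eps^{2d+1}=\omega\le2\theta$, we get
\[
\E I_t\le C_\delta\,\frac{\eps^{2d+1}Mx}{\theta}\,t+o(t)\le2C_\delta c_\alpha t+o(t).
\]
This is at most $\delta t+o(t)$ for small enough $c_\alpha$.

An arrival in $(0,t]$ with wait at most $x$ is uncounted, is not $K_1$-regular, is covered by Lemma~\ref{lem:rare}, or contributes to $I_t$. By~\eqref{eq:fraction},
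\[
\Prob(W\le c_\alpha M)\le11\delta/\rho\le\alpha/2 .
\]
This proves the second claim. With $\alpha=1/2$ it gives $\overline T\ge\E W\ge cM$ for $\rho\ge\rho_{1/2}$. For $1/2\le\rho<\rho_{1/2}$, the quantity $M$ is bounded and $\overline T\ge1$.
\end{proof}

\begin{corollary}[Ratio to the optimum]\label{cor:ratio}
Let $\overline T^*$ be the infimum of the system time over all stable policies. Under the hypotheses of Theorem~\ref{thm:sharp}, every $c^p$ policy satisfies
\[
c\sqrt{\frac{p-\rho}{1-\rho}}\le\frac{\overline T}{\overline T^*}\le C\sqrt{\frac{p-\rho}{1-\rho}} .
\]
In particular, for exponents $p=p(\rho)\in[1,\bar p]$, the ratio stays bounded as $\rho\to1$ if and only if $p-1=O(1-\rho)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:sharp}, it suffices to show that $\overline T^*$ has order $\eps^{-d}$, which is classical in the plane~\cite{bvr91,bvr93}. Theorem~\ref{thm:upper} with $p=1$ gives $\overline T^*\le C\eps^{-d}$.

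For the reverse bound, apply Lemma~\ref{lem:rare} with $\delta=1/36$ to any stable policy. If $D\ge1$, at least $t/4-o(t)$ of the arrivals in $(0,t]$ wait longer than $D$, in expectation. The same holds for the first $\lceil\rho t\rceil$ arrivals, since the two sets differ by $O(\sqrt t)$ tasks in expectation. Thus $\limsup_j\E[T_j]\ge D/4$. If $D<1$, then $\overline T\ge1>D$.
\end{proof}

In the plane, the exponents $p=1.5$ and $p=2$ used in~\cite{botros} therefore give a mean, a median and a $95^{\text{th}}$ percentile of order $(1-\rho)^{-5/2}$ in heavy load. More frequent re-planning does not change this order. The choice $p=2-\rho$ keeps the function $f$ strictly convex and has the optimal order $(1-\rho)^{-2}$. These statements are consistent with the good moderate-load performance reported in~\cite{botros}, since we have not estimated the constants numerically.

\section{Conclusion}

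We analyzed routing policies that exactly minimize the $p$-norm of the predicted system times, for finite $p$. Under Poisson arrivals and service times of finite variance, they are stable at every load below one, with batch, per-task or event-triggered re-planning. In Euclidean environments with a task density and $\rho\ge1/2$, their mean system time has order $\sqrt{p-\rho}/(1-\rho)^{d+1/2}$. To remain within a constant factor of optimal, the exponent must therefore approach one at least as fast as the load does. Our results do not identify the leading constant or its dependence on the re-planning rule. They also leave open the case $p=\infty$ and the effect of replacing exact optimization by a heuristic solver.

\end{document}
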